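# OVERPROJECTION AND RESONANCE IN THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In the relaxation method for linear inequalities a point $x$ is replaced by $x+\lambda(x'-x)$, where $x'$ is its projection on the farthest violated hyperplane and $0\le\lambda\le2$. Agmon's basic estimate (**1**, formula (2.3)) credits such a step with the fraction $\lambda(2-\lambda)$ of the progress of a plain projection, so it can show no gain from taking $\lambda>1$. He nevertheless expected overprojection to help when slowness is caused by small angles (**1**, §4). We ask for which matrices it can improve the order of his rate.

We consider a system of equations

$$l_i(x)=a_i\cdot x+b_i=0\qquad(i=1,\dots,m), \tag{1.1}$$

each counted as two inequalities. The $a_i$ are linearly independent unit vectors in $m$-dimensional space, $m\ge2$. Let $G$ be their Gram matrix and $\epsilon$ its least eigenvalue. Let $T(G)$ be the least number of steps within which, from every starting point, the distance to the solution can be halved. The factor $\lambda\in[0,2]$ may be chosen anew at each step, with full knowledge of the problem. It is easy to see (§2) that

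$$\frac1{4\sqrt\epsilon}\le T(G)\le\frac{2m}\epsilon , \tag{1.2}$$

the upper bound being that of Agmon's argument. Every $G\ne I$ has a unique representation

$$G=G_\epsilon=(1-\epsilon)H+\epsilon I, \tag{1.3}$$

where $H$ is singular and positive semi-definite with unit diagonal. We fix $H$ and let $\epsilon\to0$.

The answer depends on an arithmetical property of $H$ which we call *resonance*. If $H$ is not resonant, then $T(G_\epsilon)$ has the order $1/\epsilon$, and Agmon's estimate gives the true order of the rate for every sequence of factors (Theorem 3). A resonant matrix must annihilate one of finitely many integer vectors, depending only on $m$. Hence for $m\ge3$ almost no $H$ admits acceleration. The lower bound on the number of steps also holds for the thin parallelepipeds $|l_i(x)|\le\tau$.

For irreducible $H$ with non-positive off-diagonal elements we obtain a complete answer (Theorem 4). The order of $T(G_\epsilon)$ is $1/\sqrt\epsilon$ if a certain periodic word exists, and $1/\epsilon$ otherwise. For example, acceleration is possible for the matrices of the extended Dynkin diagrams $\tilde E_6$ and $\tilde E_7$, and impossible for $\tilde E_8$. To decide between the two cases is NP-hard (Theorem 5).

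The cyclic method behaves quite differently. By Young's theory (**13**) and its extension by Kahan (see **12**, Chapter 4), overrelaxation gives it a rate of order $\sqrt\epsilon$ for all the matrices of Theorem 4. For the farthest hyperplane rule, Motzkin and Schoenberg (**8**) and Goffin (**3**) showed that large factors produce termination when the solution set has an interior. Goffin (**4**) and Telgen (**11**) gave examples requiring exponentially many steps in the size of the data. Stich, Raj and Jaggi (**10**) gave a quadratic on which the greedy rule is essentially no faster than random selection, and Mandel (**7**) found an asymptotically tight estimate for the cyclic order. These lower bounds concern specially constructed systems. We know of no earlier criterion telling, for a given matrix, whether overprojection changes the order of the rate.

Our constants depend on $H$. Thus we do not exclude a gain by a bounded factor, and we assert nothing about limits in which $m$ grows. The acceleration in Theorem 4 uses variable factors. Whether resonance suffices for acceleration when the off-diagonal elements have arbitrary signs is left open.

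**2. Notation and lemmas.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the largest modulus of an entry, $u_i$ for the coordinate vectors, and $\mathbf 1$ for their sum. The letters $c,C$ denote positive constants depending only on $H$, not always the same. The constants implied by $O$ are of the same kind.

As in (**1**, §5), put $x=\sum y_ia_i$. Let $y^*$ correspond to the solution, and set

$$e=y^*-y,\qquad r=Ge,\qquad d=\|r\|,\qquad R^2=e\cdot Ge .$$

Then $r_i=-l_i(x)$, and $R$ is the distance from $x$ to the solution. A step selects an index $i$ with $|r_i|=d$ and replaces $y$ by $y+\lambda r_iu_i$. Our lower bounds hold even if ties are resolved in our favour, and our upper bounds even if they are resolved against us.

Put $\delta_\nu=\lambda_\nu(2-\lambda_\nu)$ and $S_\nu=\delta_0+\dots+\delta_{\nu-1}$. The selected residual is multiplied by $1-\lambda_\nu$, and $|1-\lambda_\nu|\ge1-\delta_\nu$. We have therefore

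$$R_\nu^2-R_{\nu+1}^2=\delta_\nu d_\nu^2,\qquad d_\nu-d_{\nu+1}\le\delta_\nu d_\nu,\qquad \frac\epsilon mR_\nu^2\le d_\nu^2\le R_\nu^2 . \tag{2.1}$$

This gives Agmon's estimate in the form

$$R_\nu\le R_0\exp(-\epsilon S_\nu/2m), \tag{2.2}$$

and with it the upper bound in (1.2). For the lower bound, let $e^{(0)}$ be a unit eigenvector belonging to $\epsilon$. Each step has length at most $2R_0=2\sqrt\epsilon$, and $R$ cannot be halved until $|e|\le\frac12$.

Let $P$ be the orthogonal projection on the null space of $H$. The eigenvalues of $G_\epsilon$ on the orthogonal complement are bounded away from zero, so that $f\cdot G_\epsilon^{-1}f\le|Pf|^2/\epsilon+C\|f\|^2$ for every $f$. In particular, for $G=G_\epsilon$,

$$\epsilon|Pe|^2\le R^2\le\epsilon|Pe|^2+Cd^2. \tag{2.3}$$

By (2.1), a reflection ($\lambda=2$) never decreases $d$. We single out the sequences of reflections along which it does not increase either, normalizing $d$ to be $\frac12$. A *run* of $H$ is a path $n^{(0)},\dots,n^{(p)}$ in $\mathbb Z^m$, with $n^{(k+1)}=n^{(k)}+\sigma_ku_{i_k}$ and $\sigma_k=\pm1$, such that for some real vector $\phi$ the vectors $\xi^{(k)}=\phi-Hn^{(k)}$ satisfy

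$$\|\xi^{(k)}\|\le\tfrac12\quad(0\le k\le p),\qquad \sigma_k\xi^{(k)}_{i_k}=\tfrac12\quad(0\le k<p). \tag{2.4}$$

Its *displacement* is $n^{(p)}-n^{(0)}$. We call $H$ *resonant* if the displacement of some run is a non-zero null vector of $H$.

Segments, translates and reversals of runs are runs. A run whose displacement is a null vector can be continued periodically. The function $F(n)=n\cdot Hn-2\phi\cdot n$ satisfies

$$F(n+\sigma u_i)-F(n)=1-2\sigma(\phi-Hn)_i\qquad(\sigma=\pm1), \tag{2.5}$$

and so is constant along a run. Hence if the displacement $n$ is a null vector, then $\phi\cdot n=0$.

LEMMA 2.1. *There is an integer $B$, depending only on $m$, with the following properties. If $H$ is not resonant, the displacement $n$ of every run satisfies $\|n\|<B$. If $H$ is resonant, it has an integer null vector with $0<\|n\|\le2B$.*

*Proof.* Call a run plain if none of its segments has a non-zero null vector as displacement. We show by induction that a plain run using at most $j$ different indices has displacement of norm at most an integer $B_j$, depending only on $j$ and $m$. We take $B_0=0$.

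Let a plain run use exactly the indices of a set $J$ with $j$ elements. Cut it into consecutive blocks, each ending as soon as it has used all of $J$, and a remainder which omits some index. Every initial segment of a block or of the remainder has displacement of norm at most $b=B_{j-1}+1$.

Suppose a block begins at time $k$, and let $i\in J$. The index $i$ is used at some time $l$ of the block, so that

$$\xi_i^{(k)}=\pm\tfrac12+\big(H(n^{(l)}-n^{(k)})\big)_i .$$

Thus, at the beginnings of blocks, the restriction of $\xi^{(k)}$ to $J$ takes at most $M=[2(2b+1)^m]^m$ values. If it takes the same value twice, the displacement $n$ between the two times is supported in $J$, while $Hn$ vanishes on $J$. Then $n\cdot Hn=0$, hence $Hn=0$, and so $n=0$ by plainness. The blocks therefore begin at no more than $M$ different lattice points, consecutive ones being within $b$ of each other. We may take $B_j=(M+1)b$.

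Put $B=B_m+1$. If $H$ is not resonant, all runs are plain, and the first assertion follows. If $H$ is resonant, continue a run periodically until its displacement first has norm $B$. The run so obtained is not plain, and its segments have displacements of norm at most $2B$. This gives the second assertion.

We next pass from runs to actual sequences of iterates. Put

$$\gamma_\nu=\delta_\nu d_\nu+|d_{\nu+1}-d_\nu|.$$

LEMMA 2.2. *If $H$ is not resonant, there is an $\eta\in(0,\frac12)$ such that, whenever $\|G-H\|\le\eta$ and $\gamma_k+\dots+\gamma_{l-1}\le\eta d_k$, we have $\|y^{(l)}-y^{(k)}\|\le2Bd_k$.*

*Proof.* The case $d_k=0$ is trivial, so by homogeneity we may suppose $d_k=\frac12$. Then $|2d_\nu-1|\le\eta$ for $k\le\nu\le l$. Define lattice points $n^{(\nu)}$, beginning with $n^{(k)}=0$, as follows. If $\lambda_\nu\ge1$, the lattice point moves one unit in the direction of the $\nu$th step. Otherwise it stays where it is. Since $\min(\lambda_\nu,2-\lambda_\nu)\le\delta_\nu$, in both cases

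$$\|y^{(\nu+1)}-y^{(\nu)}-2d_\nu(n^{(\nu+1)}-n^{(\nu)})\|\le\delta_\nu d_\nu .$$

Summation by parts gives

$$\sum_{j=k}^{\nu-1}2d_j(n^{(j+1)}-n^{(j)})=2d_\nu n^{(\nu)}-2\sum_{j=k}^{\nu-1}(d_{j+1}-d_j)n^{(j+1)} .$$

Consequently, however many steps are involved,

$$\|y^{(\nu)}-y^{(k)}-n^{(\nu)}\|\le3B\eta \tag{2.6}$$

as long as the lattice path has stayed in the cube $\|n\|\le B$.

We claim that for small $\eta$ the path cannot reach the boundary of this cube. Suppose that it does, and stop it there. With $\phi=r^{(k)}$, (2.6) gives $r^{(\nu)}=\phi-Hn^{(\nu)}+O(\eta)$. The path therefore satisfies (2.4) with errors $O(\eta)$. Each of these conditions concerns a single point or a single directed edge, so they remain true when we erase all pauses and loops.

There are only finitely many self-avoiding paths in the cube, and $\|\phi\|=\frac12$. If the boundary could be reached for arbitrarily small $\eta$, we could choose a sequence $\eta\to0$ along which the path is fixed and $\phi$ converges. In the limit we should have a run with displacement of norm $B$, contrary to Lemma 2.1.

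Thus $\|n^{(l)}\|\le B-1$. Taking also $3B\eta\le1$, we obtain the lemma from (2.6).

LEMMA 2.3. *If $H$ is not resonant and $\|G-H\|\le\eta$, then for all factors in $[0,2]$ and all $k<l$,*

$$|e^{(l)}-e^{(k)}|\le C\Big(d_l+\sum_{\nu=k}^{l-1}\delta_\nu d_\nu\Big)\le CR_k\big(1+\sqrt{S_l-S_k}\,\big). \tag{2.7}$$

*Proof.* Divide the steps into consecutive groups. A group beginning at time $j$ ends with the first step that makes its sum of $\gamma$'s exceed $\eta d_j$. Lemma 2.2 applies to the group without its last step, and that step has length at most $4d_j$. So the displacement of a completed group is at most $C$ times its sum of $\gamma$'s. An uncompleted last group has displacement of norm at most $2Bd_j\le4Bd_l$.

By the second relation in (2.1),

$$\sum_{\nu=k}^{l-1}|d_{\nu+1}-d_\nu|\le d_l+2\sum_{\nu=k}^{l-1}\delta_\nu d_\nu .$$

This proves the first inequality. The second follows from Cauchy's inequality, since $\sum\delta_\nu d_\nu^2\le R_k^2$ and $d_l\le R_k$.

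**3. The non-resonant case.** We can now show that (2.2) has the right order.

THEOREM 3. *Suppose that $H$ is not resonant.*

(a) *For all positive definite $G$ with unit diagonal in a neighborhood of $H$ we have $T(G)\ge c/\epsilon$, where $\epsilon$ is the least eigenvalue of $G$.*

(b) *Let $G=G_\epsilon$ with $\epsilon\le c$, and let the angle between $e^{(0)}$ and the null space of $H$ be at most $c$. Then for every sequence of factors in $[0,2]$ and every $\nu$,*

$$|e^{(\nu)}|\ge\tfrac18|e^{(0)}|\exp\Big(-C\epsilon\sum_{k<\nu}\lambda_k(2-\lambda_k)\Big). \tag{3.1}$$

*Proof.* Let $e^{(0)}$ be a unit eigenvector belonging to $\epsilon$. Then $R_0=\sqrt\epsilon$, and (2.7) gives

$$|e^{(N)}-e^{(0)}|\le C\sqrt{\epsilon N}. \tag{3.2}$$

Halving $R$ requires $|e^{(N)}|\le\frac12$, and (a) follows.

For (b), put $s_\nu=|Pe^{(\nu)}|$, and call $\nu$ good if $R_\nu^2\le2\epsilon s_\nu^2$. If $\nu$ is not good, then $d_\nu\ge cR_\nu>0$ by (2.3), whence

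$$\delta_\nu d_\nu=(R_\nu^2-R_{\nu+1}^2)/d_\nu\le C(R_\nu-R_{\nu+1}).$$

Since also $\delta_kd_k\le R_k$, the first inequality of (2.7) shows that

$$|e^{(l)}-e^{(k)}|\le C_1R_k\quad\text{if no index strictly between $k$ and $l$ is good.} \tag{3.3}$$

When $\epsilon$ and the initial angle are small enough, we have $s_0\ge\frac12|e^{(0)}|$ and $C_1R_0\le\frac12s_0$. Hence $s_\nu\ge\frac12s_0$ up to and including the first good index $\nu_0$. If there is no good index, we are finished.

For $\nu\ge\nu_0$ let $k$ be the last good index not exceeding $\nu$. By (3.3), $s_\nu\ge(1-C_1\sqrt{2\epsilon})s_k\ge s_k/\sqrt2$ for small $\epsilon$. Therefore

$$R_\nu^2\le R_k^2\le4\epsilon s_\nu^2\qquad(\nu\ge\nu_0).$$

Inserting this in (2.7), we find a constant $c_1$ such that, for small $\epsilon$,

$$s_l\ge\tfrac12s_k\quad\text{whenever}\quad\nu_0\le k<l,\quad S_l-S_k\le c_1/\epsilon .$$

No $\delta_j$ exceeds 1, so if $c_1/\epsilon\ge2$ the interval from $\nu_0$ to $\nu$ can be cut into at most $1+2\epsilon S_\nu/c_1$ intervals of this kind. This proves (3.1).

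With a fixed factor $\lambda=1+\beta$, (2.2) and (3.1) show that for these starting points the rate has the exact order $(1-\beta^2)\epsilon$, uniformly in $\beta$. Young's factor, for which $1-\beta$ has the order $\sqrt\epsilon$, thus gives a rate of order $\epsilon^{3/2}$. This is much worse than no overprojection at all.

For $m\ge3$ the hypothesis of the theorem is almost always satisfied. Consider the linear space of symmetric matrices $Z$ with zero diagonal. Each ray from the origin contains exactly one matrix $I-H$ with $H$ singular and positive semi-definite. By Lemma 2.1, the rays of resonant matrices lie in finitely many subspaces of the form $\{Z:Zn\in\mathbb Rn\}$, with $n\ne0$.

These subspaces are proper. Indeed, let $n_i\ne0$ and $j\ne i$. If the matrix whose only non-zero elements are $z_{ij}=z_{ji}=1$ has $n$ as an eigenvector, then the support of $n$ is exactly $\{i,j\}$. This cannot hold for two values of $j$.

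The lower bound does not depend on the solution set being a point. With $G$ as in (a), consider the $2m$ inequalities

$$-\tau\le l_i(x)\le\tau,\qquad 0<\tau\le\epsilon/(4\sqrt m).$$

A step for this system with factor $\lambda$ is a step for (1.1) with factor $\lambda(d-\tau)/d\in[0,2]$. The solutions form a parallelepiped lying within $\tau\sqrt{m/\epsilon}\le\frac14\sqrt\epsilon$ of its centre. Start as in the proof of (a). To halve the distance from the parallelepiped we must reach $|e|\le\frac34$, and by (3.2) this again takes at least $c/\epsilon$ steps.

**4. Matrices with non-positive off-diagonal elements.** In this section $H=I-W$, where $W=(w_{ij})$ is symmetric, non-negative and irreducible, with zero diagonal and spectral radius 1. By the Perron–Frobenius theorem, the null space of $H$ is spanned by a unit vector $v$ with positive entries.

By a *word* we mean a periodic sequence $(i_k)_{k\in\mathbb Z}$ in which each of the indices $1,\dots,m$ occurs. A *gap* of $i$ is the part of the word strictly between two consecutive occurrences of $i$. The word is *balanced* if, for every $i$ and every gap of $i$,

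$$\sum_{k\text{ in the gap}}w_{i\,i_k}=1. \tag{4.1}$$

When all positive weights equal $\frac12$, the reflections of §2 are moves of Mozes's numbers game (**9**) or their inverses, and (4.1) is the principal condition defining Green's full heaps (**5**).

LEMMA 4.1. *$H$ is resonant if and only if there is a balanced word.*

*Proof.* Given a word of period $p$, put $n^{(0)}=0$ and $n^{(k+1)}=n^{(k)}+u_{i_k}$. Condition (4.1) says exactly that $(Hn^{(k)})_i$ has the same value at all occurrences $k$ of $i$. If it holds, then $Hn^{(p)}=0$, and we can choose $\phi$ so that $\xi_i^{(k)}=\frac12$ at these occurrences. Just after each of them $\xi_i=-\frac12$, and during a gap $\xi_i$ does not decrease. Thus (2.4) holds, and $H$ is resonant.

Conversely, take a run whose displacement $n$ is a non-zero null vector. Reversing it if necessary, we may suppose that $n$ is a positive multiple of $v$. Continue the run periodically in both directions, and form the coordinatewise maximum

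$$M^{(k)}=\max_{j\le k}n^{(j)} .$$

This is finite, and $M^{(k+p)}=M^{(k)}+n$. If $M^{(k+1)}\ne M^{(k)}$, then, with $i=i_k$, we have $M^{(k+1)}=M^{(k)}+u_i$, $\sigma_k=1$ and $M_i^{(k)}=n_i^{(k)}$. Since $M^{(k)}\ge n^{(k)}$ and $W\ge0$, it follows that

$$(\phi-HM^{(k)})_i\ge(\phi-Hn^{(k)})_i=\tfrac12. \tag{4.2}$$

By (2.5), $F(M^{(k)})$ is non-increasing. It is also periodic, because $Hn=0$ and $\phi\cdot n=0$. Hence equality always holds in (4.2), and the indices at which $M^{(k)}$ successively increases form a balanced word.

THEOREM 4. *Let $H=I-W$ be as above, and let $\epsilon\to0$. If a balanced word exists, $T(G_\epsilon)$ has the exact order $1/\sqrt\epsilon$. If none exists, it has the exact order $1/\epsilon$.*

*Proof.* By (1.2), Theorem 3 and Lemma 4.1, only the upper bound in the first case remains. Put $K=\lfloor\epsilon^{-1/2}\rfloor$. It is enough to multiply $R^2$ by at most $1-c$ in $O(K)$ steps from an arbitrary point, since this can be repeated. We proceed in three stages, supposing $\epsilon$ small throughout.

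(i) *Making the residuals small.* Take $\lambda=1$. By (2.1), within $K$ steps we meet an iterate with $d^2\le R_0^2/K$. If there $R^2\le\frac12R_0^2$, we are finished. Otherwise $d^2\le2R^2/K$, and (2.3) gives $R^2\le2\epsilon(v\cdot e)^2$. The method commutes with multiplication of $e$ by any non-zero real number. We may therefore suppose that

$$v\cdot e=1,\qquad R^2\le2\epsilon,\qquad d=O(\epsilon^{3/4}).$$

(ii) *Making the residuals nearly equal.* Put

$$\rho=\epsilon/(v\cdot\mathbf 1),\qquad f=r-\rho\mathbf 1,\qquad\Phi=f\cdot G^{-1}f,\qquad t=\max(d-\rho,0).$$

Initially $v\cdot f=0$ and $\Phi=O(\epsilon^{3/2})$. We take steps of length $t$, that is, with $\lambda=t/d$. If the selected residual $r_i$ has sign $\sigma$ and $t>0$, then $\sigma f_i\ge t$. The step therefore diminishes $\Phi$ by $2\sigma tf_i-t^2\ge t^2$.

Let $\Lambda$ be the total length of the steps so far taken in this stage. Since $Gv=\epsilon v$, we have $|v\cdot f|\le\epsilon\Lambda$. Every $f_i$ is at most $t$, and $v$ is positive, so that

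$$\|f\|\le C_2(t+\epsilon\Lambda),\qquad\Phi\le\epsilon\Lambda^2+C\|f\|^2. \tag{4.3}$$

We continue as long as $t>\rho/(16C_2)$. While $\Lambda\le\sqrt\epsilon$, (4.3) then gives $\Phi\le Ct^2$, and $\Phi$ decreases geometrically. As $t\le\sqrt\Phi$, it follows by induction that $\Lambda=O(\epsilon^{3/4})$, so the condition $\Lambda\le\sqrt\epsilon$ never fails. The stage ends after $O(\log(1/\epsilon))$ steps. By (4.3), its final residual $\hat r$ satisfies

$$\|\hat r-\rho\mathbf 1\|\le\rho/8 .$$

(iii) *Steps of growing length.* We first describe a motion that follows the balanced word and ignores the selection rule. Let $\xi^{(k)}$ be the periodic vectors constructed from the word in Lemma 4.1, and let $n=n^{(p)}$. Since $\phi\cdot n=0$, all $\xi^{(k)}$ are orthogonal to $v$. We can thus solve

$$Hz=-(\xi^{(1)}+\dots+\xi^{(p)}),$$

and by adding a multiple of $v$ we can make $z\ge0$. Let $\alpha=\kappa\rho$, where $\kappa\in(0,1)$ will be a small constant. Until $\kappa$ has been chosen, all other constants are independent of it. For $k\ge0$ put

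$$h_k=\alpha\,(k+z_{i_k}/n_{i_k}),\qquad Y^{(k)}=\sum_{0\le j<k}h_ju_{i_j}.$$

Since $Hu_{i_j}=\xi^{(j)}-\xi^{(j+1)}$, summation by parts gives

$$\alpha^{-1}HY^{(k)}=-k\xi^{(k)}+\sum_{j=1}^k\xi^{(j)}+\sum_{0\le j<k}\frac{z_{i_j}}{n_{i_j}}Hu_{i_j}.$$

The two sums cancel over each complete period. Moreover $G=H+\epsilon W$, and $\epsilon Y^{(k)}=O(\alpha)$ for $k\le K$. Hence, if $\kappa$ is small, the vectors $\bar r^{(k)}=\hat r-GY^{(k)}$ satisfy

$$\|\bar r^{(k)}-\rho\mathbf 1-\alpha k\xi^{(k)}\|\le\rho/4\qquad(0\le k\le K). \tag{4.4}$$

We now let the selection rule choose the indices. Whenever it selects $j$, we take the first unused position $l\ge0$ at which $j$ occurs in the word, mark it as used, and increase $y_j$ by $h_l$. We shall show that the first $K$ such steps have factors in $[0,2]$. The comparison of two orders of moves on which this rests is modelled on the theory of chip-firing (**2**).

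Before any one of these steps, let $k$ be the first unused position. Then $k\le K$, and the displacement made in this stage is $Y^{(k)}+D$, where $D\ge0$ and $D_{i_k}=0$. The residual is $r=\bar r^{(k)}-GD$. Since the off-diagonal elements of $G$ are non-positive, (4.4) gives

$$d\ge r_{i_k}\ge\bar r^{(k)}_{i_k}\ge\tfrac12\alpha k+\tfrac34\rho. \tag{4.5}$$

We assume inductively that

$$r_i\ge-\tfrac12\alpha k\qquad(i=1,\dots,m), \tag{4.6}$$

which is true at the outset. By (4.5), the selected index $j$ then has a positive residual, $r_j=d$.

From (4.4) and (4.6) we have $GD\le(\alpha k+2\rho)\mathbf 1$. Delete the row and column $i_k$. The remaining part $W'$ of $W$ has spectral radius less than 1, by irreducibility. The remaining part of $G$ therefore has the inverse $\sum_{s\ge0}(1-\epsilon)^sW'^s$, which is non-negative and bounded independently of $\epsilon$. It follows that $D_j\le C(\alpha k+\rho)$.

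Suppose that $q$ occurrences of $j$ beyond position $k$ have been used. Then $D_j\ge\alpha(qk+\frac12q^2)$, and so

$$qk+\tfrac12q^2\le Ck+C/\kappa .$$

Either $q\le C$ or $q^2\le2C/\kappa$, and in both cases $q=O(\kappa^{-1/2})$. The position $l$ about to be used is at most $k+(q+1)p$. We now fix $\kappa$ so small that

$$h_l\le\alpha k+O(\sqrt\kappa\,\rho)\le\alpha k+\tfrac12\rho .$$

Together with (4.5) this gives $2d-h_l\ge\rho$. Thus the factor $h_l/d$ lies in $[0,2]$, and the step diminishes $R^2$ by $h_l(2d-h_l)\ge\rho h_l$. The new value of $r_j$ is $d-h_l>-\frac12\alpha k$. The other residuals do not decrease, nor does $k$, so (4.6) is preserved.

The $K$ steps use $K$ different positions, and $h_l\ge\alpha l$. Altogether they diminish $R^2$ by at least

$$\tfrac12\kappa\rho^2K(K-1)\ge c\epsilon .$$

Since $R^2$ was at most $2\epsilon$, the theorem is proved.

**5. Examples, and the difficulty of the criterion.** We conclude with some cases in which the order of $T(G_\epsilon)$ can be read off.

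(i) *Three planes nearly parallel to a line.* Let $H$ be the Gram matrix of the unit normals $a_1,a_2,a_3$ to the sides of a plane triangle. *The order is $1/\sqrt\epsilon$ if the triangle is equilateral, and $1/\epsilon$ for every other triangle.*

In the equilateral case we may orient the normals so that all $w_{ij}=\frac12$ for $i\ne j$, and the word $123$ is balanced. Conversely, let $H$ be resonant, and take a periodic run of least period with non-zero null displacement $n$. All three indices occur, since no entry of $n$ vanishes. Successive indices differ, since otherwise two steps would cancel and could be removed.

As $\phi\cdot n=0$, we can write $\xi_i^{(k)}=a_i\cdot x^{(k)}$, and each step reflects the plane vector $x^{(k)}$. The normals divide the circle of directions modulo $\pi$ into three arcs, equal to the angles of the triangle. By (2.4), $a_{i_{k-1}}$ and $a_{i_k}$ are both nearest in direction to $x^{(k)}$, so $x^{(k)}$ bisects the arc between them. The next step carries this direction to its mirror image in the direction of $a_{i_k}$, which must again bisect an arc ending at $a_{i_k}$. The two arcs meeting at each normal are therefore equal.

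(ii) *Graphs.* Let $W$ be the adjacency matrix of a connected graph divided by its largest eigenvalue $q$. A word is balanced when every gap of every vertex contains exactly $q$ occurrences of its neighbors. For a regular graph any cyclic list of the vertices will do, and the order is $1/\sqrt\epsilon$. If $q$ is not an integer, as for a path with three or more vertices, the order is $1/\epsilon$.

(iii) *Three trees.* The trees $\tilde E_6,\tilde E_7,\tilde E_8$ consist of a centre $o$ and three arms, with $(2,2,2)$, $(3,3,1)$ and $(5,2,1)$ vertices respectively. In each case $q=2$, and $H$ has an integer null vector. Number the vertices $a_j,b_j,c_j$ of the arms from their free ends. For the first two trees the following words are balanced:

$$o\,a_2a_1b_2\;\;o\,a_2c_2c_1\;\;o\,c_2b_2b_1,$$

$$o\,a_3a_2a_1b_3\;\;o\,a_3a_2c_1\;\;o\,a_3b_3b_2b_1\;\;o\,b_3b_2c_1 .$$

For $\tilde E_8$ there is none. This exception is known in the theory of full heaps (**5**), and it can be seen directly. Take a balanced word and an arm $a_1,\dots,a_\ell$, and write $a_{\ell+1}=o$. We claim that the numbers of occurrences of $a_j$ in successive gaps of $a_{j+1}$ repeat the pattern of $j$ ones and a zero. Indeed, by induction and (4.1), the numbers of occurrences of $a_{j+1}$ in successive gaps of $a_j$ repeat the pattern of $j-1$ ones and a two, and this is the same statement.

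The gaps of $o$ which miss $a_\ell$ thus form an arithmetic progression of difference $\ell+1$. By (4.1) the three progressions must partition the integers. For $\tilde E_8$ their differences are $6,3,2$, and the last two necessarily meet. An integer null vector is therefore not sufficient for acceleration.

In general the criterion is hard to test.

THEOREM 5. *Given a rational matrix $W$ as in §4, it is NP-hard to decide whether $T(G_\epsilon)$ has the order $1/\sqrt\epsilon$ or $1/\epsilon$.*

*Proof.* It is NP-hard to decide whether a list of positive integers can be divided into two parts of equal sum (**6**). Adjoining eight numbers, each twice the original sum, does not change the answer. After scaling we have rational numbers $w_1,\dots,w_N$ with $0<w_j<\frac14$ and $\sum w_j=2$, and we must decide whether some subset has sum 1.

Take indices $o,o'$, and $j,j'$ for $j=1,\dots,N$. Give the pairs $oj$ and $o'j'$ the weight $w_j$, the pair $jj'$ the weight $1-2w_j$, and all other pairs the weight zero. The resulting matrix $W$ is irreducible. It fixes the positive vector equal to 2 at $o,o'$ and to 1 elsewhere, so its spectral radius is 1.

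Suppose that a subset $J$ has sum 1. Write down $o,o'$, then all $j,j'$ with $j\in J$, then $o,o'$ again, and then the remaining indices. This word is balanced.

Conversely, in a balanced word every gap of $j$ contains $o$, since no integer multiple of $1-2w_j$ equals 1. A gap of $o$ therefore contains each $j$ at most once, and by (4.1) it supplies a subset of sum 1. The assertion now follows from Theorem 4.
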